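# Low-Distortion Observability Blocking using Regional Feedback in Randomly Weighted Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many modes of a synchronization network can be hidden by feedback when the network's response to outside excitation must be left nearly intact. The network is undirected, with $N$ nodes behind a vertex-cutset of size $\kappa$. There are $\kappa$ actuation nodes, joined to the cutset by disjoint paths of total length $\ell$. The region's edge weights are independent random variables with polynomially bounded range and densities. We show that, with high probability, a static regional gain makes all but $O(\kappa(\ell+1)\log^2N)$ of the $N$ modes exactly unobservable from the rest of the network. The relative change in the response to outside excitation, and the relative loss in synchronization rate, can be held below any fixed inverse power of $N$. No model of the rest of the network is needed. For $\kappa=\ell=1$, the order $\log^2N$ is optimal in the worst case. Examples show that the result can fail with fewer actuators, with non-random weights, and on directed graphs.

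## I. Introduction

An operator who controls part of a network may wish to keep its state from an observer located elsewhere. Al Maruf and Roy [1] posed this as a feedback design problem for synchronization processes. They showed that $\kappa+2$ actuation nodes ($\kappa+1$ for real spectra) can hide a mode from every node beyond a cutset of size $\kappa$, and remarked that several modes can be treated in the same way. Their full-state design retains the eigenvalues. Their regional design does not, and it obtains stability by making the region fast. They also observed that a controller which leaves the dynamics intact might go unnoticed by other stakeholders.

This leaves open the trade-off behind the problem: how much can a regional controller hide while the rest of the network continues to behave as before? We show that it can hide almost the whole region, provided the cutset is small, the actuators are near it, and the weights are symmetric and slightly random. The contributions are the following, with $N$, $\kappa$ and $\ell$ as in the abstract.

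- A design algorithm is given for undirected networks. It combines many small blocking gains into one that preserves synchronization and barely responds to outside excitation (Theorem 1).
- For independent random regional weights with polynomially bounded range and densities, the design leaves only $O(\kappa(\ell+1)\log^2N)$ regional modes observable, with high probability. It uses $\kappa$ actuation nodes, and needs no controllability or minimum-phase assumption (Theorem 2, the main result).
- Almost surely, every static gain leaves at least $\ell$ modes observable. On a star with $\kappa=\ell=1$, every static gain with distortion at most $N^{-14}$ leaves order $\log^2N$ modes observable (Theorem 3).

The approach of [1] has been extended to higher-order agents [2], power networks [3] and partial measurements [4]. In [4], the static design keeps some eigenvalues but has no stability guarantee, while the observer-based design keeps all of them using a model of the whole network. Unobservability through changes of edge weights is studied in [5], [6]. To our knowledge, these works do not relate the number of hidden modes to the change in input-output behavior. At the other extreme, classical theory hides as many modes as possible by cancelling every invariant zero [7], which may destabilize the network. Our design cancels all but a few of the zeros.

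Several ideas are borrowed. The response of a stable symmetric system to a few inputs is known to lie near a subspace of low dimension [8], [9]. This makes most directions weakly observable, but those directions need not be close to an invariant subspace, so it does not give exact blocking. We choose the uncancelled zeros by the maximal-volume principle [10]. Lemma 1 adapts the eigenvalue-counting argument of Combes, Germinet and Klein [11]. The grid in Lemma 3 is modeled on pseudospectral shattering [12], where all entries of a matrix are perturbed. Here only the existing edge weights are random.

Section II formulates the problem and Section III collects standard tools. Section IV contains the design and the proofs. Sections V and VI give examples and conclusions.

## II. Problem Formulation

Let $L$ be the Laplacian of a connected undirected graph with positive edge weights, and let $\lambda_2$ be its smallest nonzero eigenvalue. As in [1], the vertex set $\mathcal V$ is partitioned into $\mathcal V_1$, $\mathcal V_{cut}$ and $\mathcal V_2$, with no edge between $\mathcal V_1$ and $\mathcal V_2$. Let $N=|\mathcal V_1|\ge2$ and $\kappa=|\mathcal V_{cut}|\ge1$. We identify $\mathbb R^N$ with the vectors supported on $\mathcal V_1$. Submatrices are written $A[\cdot,\cdot]$, and norms are Euclidean or spectral.

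The actuation nodes form a set $\mathcal R\subseteq\mathcal V_1\cup\mathcal V_{cut}$ of size $\kappa$. We assume that there are $\kappa$ vertex-disjoint paths from $\mathcal R$ to $\mathcal V_{cut}$, allowing paths of length zero. The least total number of edges in such a system of paths is denoted by $\ell$. By Menger's theorem, such a set $\mathcal R$ can be chosen whenever $\mathcal V_{cut}$ is a minimum cutset between the available actuators and the observer.

The dynamics are
$$\dot x=-Lx+Bu+d,\qquad u=-Fx,$$
where the columns of $B$ are the indicator vectors of $\mathcal R$, and the outside input $d$ vanishes on $\mathcal V_1$. A gain is *regional* if $F=[K\ \ 0]$ with $K\in\mathbb R^{\kappa\times N}$. We judge a gain by two quantities.

**Exposed modes.** The observer measures every node of $\mathcal V_{cut}\cup\mathcal V_2$, and may know $L$ and $F$. The *hidden subspace* is the unobservable subspace for these measurements, that is, the largest $(L+BF)$-invariant subspace of $\mathbb R^N$. Its codimension in $\mathbb R^N$ is denoted by $r(F)$.

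**Distortion.** Let $\delta(F)$ be the least $\delta$ such that
$$\|x-x^0\|\le\delta\,\|x^0_{cut}\|,\qquad x^0=(sI+L)^{-1}d,\quad x=(sI+L+BF)^{-1}d,$$
for all $\operatorname{Re}s>0$ and all complex $d$ vanishing on $\mathcal V_1$. We set $\delta(F)=\infty$ if one of these inverses does not exist. By Parseval's identity, the same inequality holds between trajectories in every exponentially discounted $L^2$ norm, for inputs and initial states supported outside $\mathcal V_1$. Its left side includes the nodes of $\mathcal V_1$.

The goal is a regional gain for which $r(F)$ and $\delta(F)$ are both small, and under which the network still synchronizes.

An edge is *regional* if it has an end in $\mathcal V_1$. Throughout, $M\ge\max(16,N+\kappa)$ is a number such that all regional weights lie in $[1/M,1]$. The other weights are unrestricted. With $L_1=L[\mathcal V_1,\mathcal V_1]$, we have
$$\|L[\mathcal V,\mathcal V_1]\|\le2M,\qquad M^{-3}I\preceq L_1\preceq2MI.\tag{1}$$
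The upper bounds follow from row and column sums. For the lower bound, a unit vector in $\mathbb R^N$ has an entry of modulus at least $N^{-1/2}$. That vertex is joined to the cutset by at most $N$ regional edges. By the Cauchy–Schwarz inequality, these contribute at least $1/(MN^2)$ to the quadratic form.

## III. Preliminaries

Four known facts are gathered in one proposition. Zeros and eigenvalues are counted with multiplicity.

**Proposition 1.**

*(a) (Weierstrass form [13, Ch. XII].) Let $P(\lambda)=P_0-\lambda J$ be square, with $\det P\not\equiv0$. For a finite union $\mathcal O$ of disjoint open rectangles with no zero of $\det P$ on their boundaries, set*
$$\Pi=-\frac1{2\pi i}\oint_{\partial\mathcal O}P(\lambda)^{-1}J\,d\lambda,\qquad Z=-\frac1{2\pi i}\oint_{\partial\mathcal O}\lambda P(\lambda)^{-1}J\,d\lambda.$$
*Then $\Pi$ is a projection whose rank is the number of zeros in $\mathcal O$. Also $Z=\Pi Z\Pi$ and $P_0\Pi=JZ$. The projections of disjoint sets have product zero.*

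*(b) (Jensen's inequality.) Let $f$ be analytic on $|z-z_0|\le R$, with $f(z_0)\neq0$. If $f$ has $k$ zeros in $|z-z_0|\le R'<R$, then $(R/R')^k\le\max_{|z-z_0|=R}|f(z)|/|f(z_0)|$.*

*(c) (Spectral averaging and interlacing; see [11].) Let $A$ be real symmetric, and let $Q(w)$ be the spectral projection of $A+wbb^T$ for a compact interval $\mathcal I$. If $w$ has density at most $M$, then $\mathbb E\,b^TQ(w)b\le M|\mathcal I|$. The ranks of $Q(w)$ and $Q(w')$ differ by at most one.*

*(d) (Hankel bound [14].) If $h$ and $\hat h$ are stable transfer functions and $\hat h$ has McMillan degree at most $r$, then $\|h-\hat h\|_\infty$ is at least the $(r+1)$th Hankel singular value of $h$.*

## IV. Main Results

Section IV.A builds a low-distortion controller from a family of small blocking gains. Section IV.B shows that random weights provide a family that nearly fills the region. Section IV.C gives lower bounds.

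### A. General Design of Low-Distortion Controllers

For $\Gamma\ge1$, a *$(\nu,\Gamma)$-family* consists of linearly independent nonzero subspaces $\mathcal X_1,\dots,\mathcal X_m\subseteq\mathbb R^N$ and matrices $K_1,\dots,K_m\in\mathbb R^{\kappa\times N}$ such that:

- $\mathcal X_j$ is invariant under $L+B[K_j\ \ 0]$;
- $K_j\mathcal X_i=0$ for $i\ne j$;
- $\dim\mathcal X_j\le\nu$ and $\|K_j\|\le\Gamma$.

Its *size* is $N'=\sum_j\dim\mathcal X_j$.

The gain $\sum_jK_j$ hides every $\mathcal X_j$, but may destabilize the network. The algorithm corrects this gain so that it vanishes on the states which the actuators and the cutset can appreciably excite. It also accepts a subspace $\mathcal K_0\subseteq\mathbb R^N$, possibly zero, on which the designer wants the gain to vanish.

**Algorithm 1:**

1. Let $a_1\le a_2$ be the two smallest eigenvalues of $L_1$, and let $\phi$ be an eigenvector for $a_1$. Set $\alpha=(1-1/M)a_2$ and $X=L_1-\alpha I$. By (1), the spectrum of $X$ on $\phi^\perp$ lies in $[M^{-4},2M]$.

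2. Set $D=\lfloor\log_2(2M^5)\rfloor+1$ and $\beta_j=2^jM^{-4}$. For $0\le j<D$, let $Q_j$ be the orthogonal projection onto the span of the eigenvectors of $X$ in $\phi^\perp$ with eigenvalues in $[\beta_j,2\beta_j)$.

3. Let $B_1$ consist of the $\mathcal V_1$ rows of $B$. Set $H=-L_1^{-1}L[\mathcal V_1,\mathcal V_{cut}]$, $W=[B_1\ \ H]$ and $\tau=\lceil\log_3(M^{14}\Gamma)\rceil$. Form
$$\mathcal K=\mathcal K_0+\operatorname{span}\phi+\sum_{j=0}^{D-1}\sum_{i=0}^{\tau-1}\operatorname{Im}X^iQ_jW.$$

4. Restrict all rows of all the $K_j$ to $\mathcal K$, and let $k$ be the dimension of their span. Select $k$ rows whose restrictions span a parallelepiped of maximal volume.

5. Obtain $\tilde K_j$ by replacing each row of $K_j$ with the combination of selected rows that agrees with it on $\mathcal K$. Set $K=\sum_j(K_j-\tilde K_j)$ and $F=[K\ \ 0]$.

**Theorem 1:** *Consider the undirected model of Section II, with a $(\nu,\Gamma)$-family of size $N'$. The gain from Algorithm 1 satisfies $\|F\|\le M^3\Gamma$, $K\mathcal K_0=0$, and:*

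1. *$r(F)\le N-N'+\nu(\dim\mathcal K_0+1+2\kappa D\tau)$;*
2. *$F\mathbf 1=0$, zero is a simple eigenvalue of $L+BF$, and every other eigenvalue has real part greater than $(1-1/M)\lambda_2$;*
3. *$\delta(F)\le1/M$.*

**Proof:**

*Hidden modes and gain.* By construction, $K\mathcal K=0$. If no selected row was taken from $K_i$, then all selected rows vanish on $\mathcal X_i$. In that case $K=K_i$ on $\mathcal X_i$, so $\mathcal X_i$ is hidden. At most $k\le\dim\mathcal K$ indices are excluded, which proves item 1.

By Cramer's rule and maximality of the volume, the coefficients in Step 5 have modulus at most one. Each row of $K$ therefore has norm at most $m(1+k)\Gamma\le M^2\Gamma$. Hence $\|K\|\le M^3\Gamma$.

*The gain is small on the regional response.* Let $\operatorname{Re}z\ge0$, $\xi\in[\beta_j,2\beta_j)$ and $\theta=3\beta_j/2$. Then
$$\frac1{z+\xi}=\sum_{i=0}^{\tau-1}\frac{(\theta-\xi)^i}{(z+\theta)^{i+1}}+\Big(\frac{\theta-\xi}{z+\theta}\Big)^{\tau}\frac1{z+\xi},$$
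and the last term has modulus at most $3^{-\tau}M^4$.

Apply this identity to $X$ on the range of each $Q_j$, with $z=s+\alpha$. In the resulting expansion of $(sI+L_1)^{-1}W$, the matrix $K$ annihilates the finite sums and the component along $\phi$. By (1), $\|W\|\le M^5$. Thus
$$[Y_1(s)\ \ Y_2(s)]:=K(sI+L_1)^{-1}[B_1\ \ H]$$
has no pole in $\operatorname{Re}s\ge-\alpha$, and there
$$\|Y_1(s)\|,\ \|Y_2(s)\|\le3^{-\tau}M^{12}\Gamma\le M^{-2}.\tag{2}$$

Since $\operatorname{Im}W\subseteq\mathcal K$, we have $KH=0$. Since $H\mathbf 1=\mathbf 1$, it follows that $F\mathbf 1=0$.

*Synchronization.* Suppose that $(sI+L)x=Bv+d$, with $d$ vanishing on $\mathcal V_1$. The $\mathcal V_1$ rows give
$$x_{\mathcal V_1}=Hx_{cut}+(sI+L_1)^{-1}(B_1v-sHx_{cut}).$$
Therefore
$$Fx=Y_1(s)v-sY_2(s)x_{cut}.\tag{3}$$

Let $\Omega=\{s:\operatorname{Re}s\ge-(1-1/M)\lambda_2\}$. Cauchy interlacing gives $\lambda_2\le a_2$, so (2) holds on $\Omega$. For $s\in\Omega$ and $\lambda\ge\lambda_2$, we have $|s+\lambda|\ge\lambda/M$. As $L$ is symmetric, $S(s)=s(sI+L)^{-1}$ has no pole in $\Omega$ and has norm at most $M+1$ there.

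By (3), the loop gain $T(s)=F(sI+L)^{-1}B$ equals $Y_1-Y_2(SB)_{cut}$. It has no pole in $\Omega$, and there
$$\|T(s)\|\le(M+2)M^{-2}\le\tfrac12.$$
Finally,
$$\det(sI+L+BF)=\det(sI+L)\det(I+T(s)).$$
The only zero of the left side in $\Omega$ is therefore a simple zero at the origin. This proves item 2.

*Distortion.* Let $\operatorname{Re}s>0$. The closed-loop input satisfies $u=-Fx^0-Tu$. By (3), $u=s(I+T)^{-1}Y_2x^0_{cut}$. Hence
$$x-x^0=S(s)B(I+T)^{-1}Y_2\,x^0_{cut}.$$
Here $\|S(s)\|\le1$, so $\delta(F)\le2M^{-2}\le1/M$. ∎

*Remark:* If the cutset itself is actuated ($\ell=0$), a family exists for all weights. Take an orthonormal eigenbasis $\phi_j$ of $L_1$, with $\mathcal X_j=\operatorname{span}\phi_j$ and $K_j=-L[\mathcal V_{cut},\mathcal V_1]\phi_j\phi_j^T$. This is a $(1,2M)$-family of size $N$. For $\ell>0$, the relevant eigenproblem is nonsymmetric, and its conditioning is the main difficulty.

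### B. Blocking in Randomly Weighted Networks

In this subsection, the regional weights are independent random variables in $[1/M,1]$, each with density at most $M$. For example, one may take any nominal weights in $[1/M,1-1/M]$ and add independent noise that is uniform on $[0,1/M]$.

Let $\mathcal V_0=(\mathcal V_1\cup\mathcal V_{cut})\setminus\mathcal R$. A hidden eigenvector must satisfy the open-loop equations at these $N$ nodes. We therefore study
$$P(\lambda)=(L-\lambda I)[\mathcal V_0,\mathcal V_1]=P_0-\lambda J,\qquad p(\lambda)=\det P(\lambda).$$

Fix disjoint paths from $\mathcal R$ to $\mathcal V_{cut}$ of total length $\ell$, with edge weights $\omega_1,\dots,\omega_\ell$. Each path meets $\mathcal R$ only at its start and $\mathcal V_{cut}$ only at its end. Let $\mathcal U$ be the set of the $N-\ell$ vertices of $\mathcal V_1$ that are not on the paths. Let $\mu_j$ be the eigenvalues of $L_{\mathcal U}=L[\mathcal U,\mathcal U]$. Define
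$$\rho=M^{-16},\qquad\Theta=M^{21(\ell+1)},$$
$$g(\lambda)=\prod_j(\mu_j-\lambda),\qquad G(\lambda)=\prod_j\max\{|\mu_j-\lambda|,\rho/2\}.$$

The plan is to compare $p$ with $g$, whose zeros come from a symmetric matrix.

**Lemma 1:** *With probability at least $1-M^{-2}$, $|\mu_i-\mu_j|>\rho$ for all $i\ne j$.*

**Proof:**

Write $L_{\mathcal U}=\sum_ew_eb_eb_e^T$. The sum runs over at most $M^2$ regional edges, and $b_e$ is the incidence vector of $e$ restricted to $\mathcal U$. Let $Q$ be the spectral projection for a compact interval $\mathcal I$, and let $n_{\mathcal I}$ be its rank. By (1),
$$n_{\mathcal I}\le M^3\operatorname{tr}(L_{\mathcal U}Q)\le M^3\sum_eb_e^TQb_e.$$
Proposition 1(c) gives $\mathbb E\,n_{\mathcal I}\le M^6|\mathcal I|$.

Let $n^e_{\mathcal I}$ be the count after $w_e$ is replaced by an independent copy. It does not depend on $w_e$, and $n_{\mathcal I}-1\le n_{\mathcal I}^e$. Averaging first over $w_e$ gives
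$$\mathbb E[n_{\mathcal I}(n_{\mathcal I}-1)]\le M^3\sum_e\mathbb E\big[(b_e^TQb_e)\,n_{\mathcal I}^e\big]\le M^{12}|\mathcal I|^2.$$

Two eigenvalues within distance $\rho$ lie together in one of at most $3M/\rho$ intervals $[j\rho,(j+2)\rho]$. This has probability at most $6M^{13}\rho\le M^{-2}$. ∎

**Lemma 2:** *The polynomial $p$ has degree at most $N-\ell$. It is affine in each $\omega_i$, and its coefficient of $\omega_1\cdots\omega_\ell$ is $\pm g$. Moreover,*
$$|p(\lambda)|,\ \|\operatorname{adj}P(\lambda)\|\le\Theta\,G(\lambda)\qquad\text{for }|\lambda|\le7M.\tag{4}$$

**Proof:**

A nonzero term of $\det P$ corresponds to a bijection $\mathcal V_1\to\mathcal V_0$ that sends each vertex to itself or to a neighbor. Iterating it from the vertices of $\mathcal R\cap\mathcal V_1$ gives disjoint paths to $\mathcal V_{cut}\setminus\mathcal R$. Hence at least $\ell$ vertices are moved. Only fixed vertices contribute a factor involving $\lambda$, so $\deg p\le N-\ell$.

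The path weights enter $P$ only in the $\ell\times\ell$ block with rows $\mathcal V_0\setminus\mathcal U$ and columns $\mathcal V_1\setminus\mathcal U$. They contribute $A_1\operatorname{diag}(\omega)A_2^T$ to this block. Here $A_1$ and $A_2$ are the incidence matrices of the paths with, respectively, the initial and the final vertices deleted. Both can be ordered to be triangular with diagonal entries $\pm1$. Each $\omega_i$ thus enters with rank one, and Laplace expansion gives the stated coefficient.

The matrix $P$ arises from $L_{\mathcal U}-\lambda I$ by adding $\ell$ rows and $\ell$ columns. Their singular values, in decreasing order, therefore satisfy
$$\sigma_{j+2\ell}(P)\le\sigma_j(L_{\mathcal U}-\lambda I).$$
The singular values on the right are the numbers $|\mu_j-\lambda|$.

The two quantities in (4) are the products of the $N$ and the $N-1$ largest singular values of $P$. Bound the first $2\ell$ factors by $\|P\|\le9M$, and the others by the corresponding factors of $G$. At most $\ell+1$ factors of $G$ are unused, and each is at least $\rho/2$. Since $(9M)^{2\ell}(2/\rho)^{\ell+1}\le\Theta$, (4) follows. ∎

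The next lemma splits the zeros of $p$ into well-conditioned groups whose size does not depend on $\kappa$, $\ell$ or $N$.

**Lemma 3:** *With probability at least $1-1/M$, there is a $(10,\Theta^{92})$-family of size at least $N-\ell-2\log_2\Theta$. It depends only on the regional edges and their weights.*

**Proof:**

*Step 1: lower bounds on a net.* A real random variable $\omega$ with density at most $M$ satisfies
$$\mathbb E|\omega-z|^{-1/2}\le\sqrt{8M}\le M\qquad(z\in\mathbb C).$$
Let $f$ be affine in each of $\omega_1,\dots,\omega_\ell$, with a coefficient of $\omega_1\cdots\omega_\ell$ of modulus one. Write $f=f_1\cdot(\omega_\ell-z)$, where $f_1$ and $z$ do not depend on $\omega_\ell$. Induction on $\ell$ gives $\mathbb E|f|^{-1/2}\le M^\ell$.

Put $\Delta=p/g$, and condition on the weights off the paths. This fixes $g$. By Lemma 2 and Markov's inequality,
$$\Pr\{|\Delta(\lambda)|<\varepsilon\}\le M^\ell\sqrt\varepsilon\tag{5}$$
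for each nonreal $\lambda$ and for $\lambda=\infty$.

Let $\eta=\Theta^{-16}$. Let $\mathcal N$ consist of the points of $\eta(\mathbb Z+i(\mathbb Z+\frac12))$ of modulus at most $7M$, so that $|\mathcal N|\le M^4\eta^{-2}$. By (5), outside an event of probability at most $M^{-10}+M^{-6}$,
$$|\Delta(\infty)|\ge\Theta^{-1},\qquad|\Delta(\zeta)|\ge\eta^4\Theta^{-1}\quad\text{for all }\zeta\in\mathcal N.\tag{6}$$
Assume (6) and the conclusion of Lemma 1. Together they hold with probability at least $1-1/M$.

For $\zeta\in\mathcal N$, at most one $\mu_j$ is within $\rho/2$ of $\zeta$, and its distance from $\zeta$ is at least $\eta/2$. Thus $|g(\zeta)|\ge\eta G(\zeta)$, and
$$|p(\zeta)|\ge\Theta^{-81}G(\zeta).\tag{7}$$

*Step 2: few zeros are large.* By (6), $p$ has exactly $N-\ell$ zeros. The function $\Delta$ is analytic for $|\lambda|\ge3M$, including at infinity. On $|\lambda|=3M$ we have $G=|g|$, so $|\Delta|\le\Theta$ by (4). Proposition 1(b), applied in the variable $1/\lambda$, shows that at most $2\log_2\Theta$ zeros have modulus $6M$ or more.

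*Step 3: few zeros are close together.* Let $\zeta\in\mathcal N$ with $|\zeta|\le6M+1$. On the disc $|\lambda-\zeta|\le\Theta^{-1}$, each factor of $G$ is at most $1+1/M$ times its value at $\zeta$. By (4), on this disc,
$$|p(\lambda)|,\ \|\operatorname{adj}P(\lambda)\|\le3\Theta\,G(\zeta).\tag{8}$$
Suppose that $k$ zeros lie within distance $\Theta\eta=\Theta^{-15}$ of $\zeta$. Then (7), (8) and Proposition 1(b) give $\Theta^{14k}\le3\Theta^{82}$. Hence $k\le5$.

*Step 4: a grid that avoids the zeros.* Draw the lines
$$\operatorname{Re}\lambda\in x_0+\eta\mathbb Z,\qquad|\operatorname{Im}\lambda|\in y_0+\eta\mathbb Z_{\ge0}.$$
Choose $x_0,y_0\in(0,\eta/2)$ so that every zero is at distance at least $\eta/(8M)$ from every line. This is possible because the excluded values of each parameter have measure at most $\eta/4$.

The grid is symmetric about the real axis, and its cells have sides at most $\eta$. Consider a cell that meets the disc $|\lambda|\le6M$. It lies within distance $2\eta$ of some $\zeta$ as in Step 3, so it contains at most five zeros.

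For $\lambda$ on the boundary of this cell,
$$\frac{|p(\lambda)|}{|p(\zeta)|}=\prod_{p(z)=0}\frac{|\lambda-z|}{|\zeta-z|}.$$
Each of the at most five zeros within $\Theta\eta$ of $\zeta$ contributes at least $1/(8M\Theta)\ge\Theta^{-2}$. The other zeros together contribute at least $(1-2/\Theta)^N\ge1/2$. With (7) and (8), this gives
$$\|P(\lambda)^{-1}\|\le6\Theta^{92}.\tag{9}$$

*Step 5: the family.* Take the cells that meet $|\lambda|\le6M$ and contain a zero, and unite each with its mirror image. Call the resulting disjoint sets $\mathcal O_j$. Let $\Pi_j$ and $Z_j$ be the corresponding matrices from Proposition 1(a). They are real by symmetry. Define
$$\mathcal X_j=\operatorname{Im}\Pi_j,\qquad K_j=I[\mathcal R,\mathcal V_1]Z_j-L[\mathcal R,\mathcal V_1]\Pi_j.$$
The subspaces are independent and have dimension at most ten. Since $K_j=K_j\Pi_j$, we have $K_j\mathcal X_i=0$ for $i\neq j$.

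For $v\in\mathcal X_j$, we claim that $(L+B[K_j\ \ 0])v=Z_jv$, which lies in $\mathcal X_j$. In the rows of $\mathcal V_0$, this is the identity $P_0\Pi_j=JZ_j$. In the rows of $\mathcal R$, it is the definition of $K_j$. In the rows of $\mathcal V_2$, both sides vanish.

Finally,
$$K_j=\frac1{2\pi i}\oint_{\partial\mathcal O_j}(L-\lambda I)[\mathcal R,\mathcal V_1]\,P(\lambda)^{-1}J\,d\lambda.$$
The contour has length at most $8\eta$, and the first factor has norm at most $9M$. Thus (9) gives $\|K_j\|\le\Theta^{92}$. The bound on the size follows from Step 2. ∎

We can now state the main result.

**Theorem 2:** *There is an absolute constant $C$ with the following property. Consider the undirected model of Section II, and let $M\ge\max(16,N+\kappa)$. Assume that: 1) the $\kappa$ actuation nodes are joined to the cutset by disjoint paths of least total length $\ell$, and 2) the regional weights are independent, lie in $[1/M,1]$, and have densities at most $M$. Then, with probability at least $1-1/M$, there is a regional gain $F$ with*
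$$r(F)\le C\kappa(\ell+1)\log^2M,\qquad\delta(F)\le\frac1M,\qquad\|F\|\le M^{C(\ell+1)}.$$
*The closed-loop network synchronizes at a rate greater than $(1-1/M)\lambda_2$. The same gain works for every connected undirected network with the given region, cutset and regional weights.*

**Proof:**

Apply Theorem 1, with $\mathcal K_0=0$, to the family of Lemma 3. We have $\nu=10$ and $D=O(\log M)$. The quantities $N-N'$, $\tau$ and $\log\Gamma$ are all $O((\ell+1)\log M)$. Both the family and Algorithm 1 use only the regional edges. ∎

Several consequences and limits of the theorem should be noted.

1. Let $M$ be a fixed power of $N$. Then a fraction $1-o(1)$ of the regional modes is hidden whenever $\kappa(\ell+1)=o(N/\log^2N)$. For bounded $\kappa$ and $\ell$, only $O(\log^2N)$ modes are exposed, and the gain is polynomial in $N$.

2. Suppose that the regional initial state is standard Gaussian and independent of the other data. Its orthogonal projection onto the hidden subspace is then independent of the measurements. Every estimator has mean-square error at least $N-r(F)$, compared with $N$ when nothing is measured.

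3. Any $k$ chosen eigenpairs of $L$ can be retained exactly, at the cost of $10k$ in the bound on $r(F)$. Take $\mathcal K_0$ to be the span of the restrictions of those eigenvectors to $\mathcal V_1$.

4. The channel from the actuators to the cutset may have unstable zeros. Theorem 1 implies that Step 4 of the algorithm leaves them uncancelled, although it never tests for them.

5. The constant $C$ is large and has not been optimized, so the result is asymptotic. The distortion bound concerns excitation from outside $\mathcal V_1$. For initial states inside $\mathcal V_1$, the transient and the final common value may change.

### C. Lower Bounds on the Number of Exposed Modes

The next theorem shows that neither the path length nor the squared logarithm can be removed from Theorem 2. It allows full-state feedback.

**Theorem 3:**

*(a) Under the assumptions of Theorem 2, almost surely every static gain has $r(F)\ge\ell$.*

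*(b) Consider a star whose center is the cutset and whose $N$ leaves form $\mathcal V_1$, with weights $w_k\in[(k-\frac12)/N,\,k/N]$. Let any set of leaves be actuated. For sufficiently large $N$, every static gain with $\delta(F)\le N^{-14}$ has $r(F)\ge\frac15\ln^2N$.*

**Proof:**

(a) By (5), $p$ is almost surely nonzero. Let the columns of $V$ be a basis of the hidden subspace. Invariance, read in the rows of $\mathcal V_0$, gives $P(\lambda)V=JV(Z-\lambda I)$ for some square $Z$. Completing $V$ to a basis shows that $\det(Z-\lambda I)$ divides $p$. By Lemma 2, the hidden subspace has dimension at most $N-\ell$.

(b) The open-loop transfer function from $x_{cut}$ to $w^Tx_{\mathcal V_1}$ is
$$h(s)=\sum_k\frac{w_k^2}{s+w_k}.$$
Let $h_F$ be the corresponding function for the controlled leaves. The center is not actuated, so the hidden subspace lies in $\ker w^T$. It is also invariant for the controlled leaf dynamics. Thus $h_F$ has degree at most $r(F)$.

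For $\operatorname{Re}s>0$, scale the input at the center so that $x^0_{cut}=1$, and write $\delta=\delta(F)$. Then
$$|x_{cut}-1|\le\delta,\qquad|h_Fx_{cut}-h|\le\sqrt N\delta,\qquad|h|\le N.$$
It follows that $h_F$ is stable and that
$$\|h_F-h\|_\infty\le4N\delta\le4N^{-13}.\tag{10}$$

Both Gramians of $h$ equal $\Sigma=[w_iw_j/(w_i+w_j)]$. Its eigenvalues are therefore the Hankel singular values of $h$.

Set $\gamma=1/\ln N$. Starting from leaf $\lceil\sqrt N\rceil$, greedily choose weights $y_1<\dots<y_m$ with $y_{i+1}\ge e^\gamma y_i$. Consecutive weights in this range have ratio $1+O(N^{-1/2})$, so $y_{i+1}\le e^{2\gamma}y_i$ for large $N$. Hence
$$m\ge\tfrac14\ln^2N-O(\ln N)\ge\tfrac15\ln^2N.$$

Let $\Sigma_0$ be the principal submatrix on the chosen leaves. Cauchy's determinant formula gives
$$(\Sigma_0^{-1})_{ii}=\frac2{y_i}\prod_{j\ne i}\Big(\frac{y_i+y_j}{y_i-y_j}\Big)^2\le4N\exp\Big(4\sum_{k\ge1}\ln\coth\frac{k\gamma}2\Big)\le4N^{1+\pi^2}.$$
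The last step uses $\int_0^\infty\ln\coth(t/2)\,dt=\pi^2/4$. Thus $\operatorname{tr}\Sigma_0^{-1}<4N^{12}$.

By interlacing, the $m$th largest eigenvalue of $\Sigma$ exceeds $N^{-12}/4$, which is at least $4N^{-13}$ for $N\ge16$. Proposition 1(d) and (10) now give $r(F)\ge m$. ∎

*Remark:* Let the $w_k$ be independent and uniform on their intervals, and actuate one leaf. Theorem 2 applies with $\kappa=\ell=1$ and $M=N^{14}$. With high probability, the least number of exposed modes at distortion $N^{-14}$ is therefore of exact order $\log^2N$.

## V. Examples

Three examples show that the hypotheses of Theorem 2 are needed.

**Example 1 (number of actuators):** Attach a separate path of $N/\kappa$ regional vertices to each cutset vertex, and connect the cutset vertices to one another. With fewer than $\kappa$ actuators, some path and its cutset vertex are unactuated. The equation at that cutset vertex forces all hidden vectors to vanish at the first vertex of the path. By invariance, they then vanish along the whole path. Thus $r(F)\ge N/\kappa$ for all weights and all gains.

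**Example 2 (randomness):** Let two actuated vertices $r_1,r_2\in\mathcal V_1$ each be adjacent to both cutset vertices $c_1,c_2$. Join $c_2$ to $r_2$ by a path through the remaining $N-2\ge1$ regional vertices. Give every edge weight one, so that $\kappa=\ell=2$.

For a hidden vector $v$, the equation at $c_1$ gives $v_{r_1}+v_{r_2}=0$. The equation at $c_2$ then makes $v$ vanish at the first interior vertex of the path. As in Example 1, $v$ vanishes along the path and at $r_2$, and hence also at $r_1$. So $r(F)=N$ for every gain. By Theorem 2, an inverse-polynomial random decrease of the weights reduces the attainable value to $O(\log^2N)$, with high probability.

**Example 3 (symmetry):** Consider the directed cycle $c\to1\to\dots\to N\to c$, with cutset $\{c\}$, an actuator at node $N$, and any weights in $[1/2,1]$. The open-loop transfer function from $x_c$ to $x_N$ is $h=\prod_kw_k/(s+w_k)$. On the segment $s=i\omega$, $|\omega|\le N^{-1/2}$, its modulus is at least $e^{-2}$, and its phase changes by at least $\pi\sqrt N/2$.

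Suppose that $\delta(F)\le1/20$. As in the proof of Theorem 3(b), the controlled function $h_F$ has degree at most $r(F)$, and $\|h_F-h\|_\infty\le2/19<e^{-2}$. Its phase therefore changes by at least $\pi\sqrt N/2-\pi$ on the segment. Each pole or zero contributes at most $\pi$, so $r(F)\ge\sqrt N/4-1/2$.

## VI. Conclusions and Future Work

In an undirected network with slightly random regional weights, one actuator per cutset vertex can hide all but $O(\kappa(\ell+1)\log^2N)$ modes of a region, with high probability. The controller is static and uses only regional states and a regional model. It leaves the response to outside excitation almost unchanged and loses almost none of the synchronization rate.

Three questions remain open: 1) the sharp joint dependence on $\kappa$ and $\ell$, since the lower bounds treat $\ell$ and $\log^2N$ separately; 2) the worst-case number of exposed modes in randomly weighted directed networks; and 3) the number of additional actuators needed to preserve the average of the initial states as well.
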